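# Convergence and Divergence of Conjugate Direction Iterates in Banach Spaces

Claude

*Autonomous unpublished manuscript*

For a solvable, self-adjoint and positive linear system in a Hilbert space, the conjugate gradient (CG) iterates converge even if the operator is not coercive. We ask in which Banach spaces this remains true for the conjugate direction method of Herzog and Wollner, whose preconditioner is the inverse duality mapping. In every separable space that is not isomorphic to a Hilbert space, and for every homogeneous preconditioner, linear or not, we find a solvable system whose iterates tend to infinity in norm. For the duality mapping of $L^p(0,1)$, the worst-case amplification of the error in $k$ steps is exactly $C_p^k$, where $C_p$ is Franchetti's constant. We then construct different conjugate directions, at the cost of one operator application and two finite dimensional convex problems per step. The resulting iterates converge weakly in every reflexive space, and strongly if the norm is locally uniformly convex. In a Hilbert space they are the CG iterates.

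Keywords: conjugate direction method; duality mapping; complemented subspace; strong convergence

MSC: 65J10, 65J22, 46C15

## 1 Introduction

Let $X$ be a real Banach space. We study iterations for the equation

$$A\,x = b \tag{1.1}$$

with a bounded linear operator $A: X\to X^*$ that is *admissible*, meaning that $\langle Ax,y\rangle=\langle Ay,x\rangle$ for all $x,y$ and $\langle Ax,x\rangle>0$ for $x\ne0$. A *problem* consists of an admissible $A$ and a right hand side $b=A\bar x$ with $\bar x\in X\setminus\{0\}$. Thus (1.1) is always uniquely solvable. We write $\|x\|_A=\langle Ax,x\rangle^{1/2}$ and, without loss of generality, start all iterations at $x^0=0$. Arithmetic is exact.

A conjugate direction method minimizes $\|\bar x-x\|_A$ successively along $A$-conjugate directions. Since $A$ need not be coercive, this gives no control of the error in $X$. For CG in a Hilbert space such control is available nonetheless. The error $\|\bar x-x^k\|$ decreases [Hestenes and Stiefel, 1952, Section 6], and it tends to zero; see Hanke [1995].

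Herzog and Wollner [2017] extended CG to reflexive spaces with strictly convex dual. They conjugate the steepest descent directions $J^{-1}(r^k)$, where $J$ is the duality mapping and $r^k=b-Ax^k$. Their Corollary 3.2 shows that $r^k\to0$ and that every weak accumulation point of the iterates equals $\bar x$. Their introduction announces weak convergence, but this requires the iterates to be bounded, which is established only for surjective $A$. In that case $X$ is isomorphic to a Hilbert space.

We therefore ask in which spaces the iterates converge for every problem, and whether other conjugate directions can do better. The answers are as follows.

1. If $X$ is separable and not isomorphic to a Hilbert space, there is a problem with $\|x^k\|\to\infty$. This remains true when $J^{-1}$ is replaced by any homogeneous preconditioner, which may be nonlinear and may depend on all earlier residuals (Theorem 3.1).
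2. For the duality mapping of $L^p(0,1)$ or $\ell^p$, the sharp error bound is $\|\bar x-x^k\|\le C_p^k\|\bar x\|$, where $C_p>1$ for $p\neq 2$. In $\ell^p_n$ with $p\ne2$, the error can be amplified by a factor exponential in $n$ (Theorem 4.2).
3. In every reflexive space there is a conjugate direction method with $\|x^k\|\le7\|\bar x\|$ and $x^k\rightharpoonup\bar x$ for every problem. It needs no bounds on $A$ or $\bar x$. The convergence is strong for locally uniformly convex norms (Theorem 5.3).

The announced weak convergence is thus false in general, although the results proved by Herzog and Wollner are not affected.

Several earlier lines of work are related. Seidman [1980] showed that least-squares approximations from prescribed subspaces can diverge, even in Hilbert space. Here the subspaces are chosen by the method, and the outcome depends on the geometry of $X$. Knyazev and Lashuk [2007] showed that variable preconditioning can reduce CG to the speed of steepest descent, a statement about the energy norm. Our construction of an operator from prescribed residuals follows the idea of Greenbaum et al. [1996].

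Convergent solvers in uniformly convex and smooth spaces are known, notably sequential subspace optimization [Schöpfer and Schuster, 2009]. Heber et al. [2016] gave a CG-type version and proved weak convergence when the duality mapping is weakly sequentially continuous. These methods minimize a Bregman distance to the solution, and their steps are not $A$-conjugate. To our knowledge, neither the obstruction in Theorem 3.1 nor a convergent $A$-conjugate method for general reflexive spaces has appeared before.

Section 2 describes the iterates by projections that do not involve $A$. Section 3 deduces divergence, Section 4 determines its rate in $L^p$, and Section 5 presents the convergent method.

## 2 A Representation of the Iterates

In Sections 2 to 4 the space $X$ is separable. We fix a sequence $z_1,z_2,\dots$ in $X^*$ that separates the points of $X$.

**Definition 2.1.** A *homogeneous preconditioner* is a sequence $G$ of maps $G_k:(X^*\setminus\{0\})^{k+1}\to X$ with two properties.

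1. $\langle r^k,G_k(r^0,\dots,r^k)\rangle\ne0$.
2. Multiplying any argument of $G_k$ by a nonzero real number multiplies its value by some nonzero real number.

No continuity is required. The method of Herzog and Wollner has $G_k=J^{-1}(r^k)$; if $J^{-1}$ is set-valued, we fix an odd homogeneous selection. Duality mappings of equivalent norms and positive definite linear preconditioners also qualify, even if they change from step to step.

**Algorithm 2.2** (Preconditioned Conjugate Directions). Start with $x^0=0$ and $r^0=b$. For $k=0,1,\dots$, while $r^k\ne0$:

1. Set $v^k:=G_k(r^0,\dots,r^k)$.
2. Set $d^k:=v^k-\sum_{j<k}\dfrac{\langle Ad^j,v^k\rangle}{\langle Ad^j,d^j\rangle}\,d^j$.
3. Set $\alpha^k:=\langle r^k,d^k\rangle/\langle Ad^k,d^k\rangle$.
4. Set $x^{k+1}:=x^k+\alpha^kd^k$ and $r^{k+1}:=r^k-\alpha^kAd^k$.

After termination, all further iterates are taken to be $\bar x$. Put $e_k=\|\bar x-x^k\|_A^2$ and $V_k=\operatorname{span}\{d^0,\dots,d^{k-1}\}$. Exact line searches along conjugate directions give the standard relations

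$$x^k\in V_k,\qquad \langle b-Ax^k,v\rangle=0\quad\text{for } v\in V_k, \tag{2.1}$$

which determine $x^k$ uniquely, and

$$e_k-e_{k+1}=\frac{\langle r^k,d^k\rangle^2}{\langle Ad^k,d^k\rangle}; \tag{2.2}$$

compare [Herzog and Wollner, 2017, Lemma 2.3]. In Algorithm 2.2 we have $\langle r^k,d^k\rangle=\langle r^k,v^k\rangle\ne0$. Hence each step is well defined and strictly decreases $e_k$.

We call $(u^j,v^j)_{0\le j<K}\subset X^*\times X$ a *$G$-system* of length $K\le\infty$ if each $u^j$ is nonzero, each $v^j$ is a nonzero multiple of $G_j(u^0,\dots,u^j)$, and

$$\langle u^k,v^j\rangle=0\qquad\text{for } j<k.$$

The system is *complete* if the $u^j$ separate the points of $X$. For finite $m\le K$ let

$$U_m=\operatorname{span}\{u^j:j<m\},\qquad V_m=\operatorname{span}\{v^j:j<m\},\qquad N_m=\bigcap_{j<m}\ker u^j .$$

The matrix $(\langle u^i,v^j\rangle)_{i,j<m}$ is triangular and invertible, so $X=V_m\oplus N_m$. Let $P_m$ be the projection onto $V_m$ along $N_m$, with $P_0=0$. Its adjoint $P_m^*$ projects $X^*$ onto $U_m$, and

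$$\langle u^j,P_mx\rangle=\begin{cases}\langle u^j,x\rangle,& j<m,\\ 0,& j\ge m.\end{cases} \tag{2.3}$$

**Lemma 2.3.** Consider a $G$-system of finite length $m$.

1. $I-P_m=Q_0Q_1\cdots Q_{m-1}$, where $Q_jx=x-\dfrac{\langle u^j,x\rangle}{\langle u^j,v^j\rangle}\,v^j$.
2. For every finite dimensional $F\subset X^*$, the system has an extension of finite length $m'$ with $U_{m'}=U_m+F$. It also has a complete extension.

Proof:

1. Let $Q=Q_0\cdots Q_{m-1}$. Clearly $x-Qx\in V_m$. Moreover $u^k\circ Q_j=u^k$ for $j<k$ and $u^k\circ Q_k=0$, so $Qx\in N_m$.
2. If $z\notin U_m$, then $u^m:=z-P_m^*z$ is nonzero and vanishes on $V_m$. Together with $v^m:=G_m(u^0,\dots,u^m)$, it extends the system, and $U_{m+1}=U_m+\mathbb Rz$. Apply this step to a basis of $F$, or to $z_1,z_2,\dots$, skipping functionals that already lie in the span. □

The iterates turn out to be weighted means of the points $P_m\bar x$. Conversely, all sufficiently large weights can occur.

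**Proposition 2.4.**

1. The pairs $(r^j,v^j)$ generated by Algorithm 2.2 form a $G$-system. If $x^k\ne\bar x$, then
$$x^k=\frac{\sum_{m=0}^k\pi_mP_m\bar x}{\sum_{m=0}^k\pi_m} \tag{2.4}$$
with the positive weights $\pi_0=1/e_0$ and $\pi_m=1/e_m-1/e_{m-1}$.
2. Let $(u^j,v^j)_{j<K}$ be a complete $G$-system, and let $\langle u^j,\bar x\rangle\ne0$ for all $j$. There are numbers $\pi_j^*>0$ with the following property. For any weights $\pi_j\ge\pi_j^*$, there is a compact admissible $A$ such that the iterates for $b=A\bar x$ satisfy (2.4) for all $k<K$.

Proof:

1. The first claim follows from (2.1). For $j\le k$, symmetry of $A$ and (2.1) give
$$\langle r^j,\bar x\rangle=e_j,\qquad \langle r^j,\bar x-x^k\rangle=\langle r^k,\bar x-x^j\rangle=e_k .$$
Hence $\langle r^j,x^k\rangle=e_j-e_k$. Denote the right hand side of (2.4) by $y^k$. By (2.3),
$$\langle r^j,y^k\rangle=e_ke_j\sum_{m=j+1}^k\pi_m=e_j-e_k\qquad\text{for } j\le k. \tag{2.5}$$
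Thus $x^k-y^k\in V_k\cap N_k=\{0\}$.

2. By homogeneity we may rescale so that $\langle u^j,\bar x\rangle=1$. We now define
$$e_j=\frac1{\pi_0+\dots+\pi_j},\qquad r^j=e_ju^j,\qquad s^j=r^j-r^{j+1},\qquad \delta_j=e_j-e_{j+1},$$
with $e_K=0$ and $r^K=0$ if $K$ is finite, and put
$$Ax=\sum_{j<K}\frac{\langle s^j,x\rangle}{\delta_j}\,s^j .$$
For finite $K$ take $\pi_j^*=1$. For $K=\infty$ take $\pi^*_j=2^jM_j^2$, where $M_j=\max_{i\le j+1}\|u^i\|$. Since $\delta_j=\pi_{j+1}e_je_{j+1}$ and $e_j\le1/\pi_j$, we obtain
$$\frac{\|s^j\|^2}{\delta_j}\le\frac{4M_j^2e_j}{\pi_{j+1}e_{j+1}}=4M_j^2\Big(\frac1{\pi_{j+1}}+e_j\Big)\le 8\cdot2^{-j},\qquad \|r^j\|\le\frac{2^{-j}}{M_0}.$$
In both cases $A$ is compact, symmetric and nonnegative, and $r^j=\sum_{i\ge j}s^i$. If $\langle Ax,x\rangle=0$, then all $s^j$, and hence all $u^j$, vanish at $x$. Completeness gives $x=0$, so $A$ is admissible.

   From $\langle s^j,\bar x\rangle=\delta_j$ we get $b=A\bar x=r^0$. Let $y^k\in V_k$ again denote the right hand side of (2.4). The calculation (2.5) remains valid, and $\langle r^j,y^k\rangle=0$ for $j\ge k$. Therefore $\langle s^j,y^k\rangle$ equals $\delta_j$ for $j<k$ and zero otherwise. It follows that $b-Ay^k=r^k$, and this functional vanishes on $V_k$.

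   Suppose inductively that the first $k$ residuals of the algorithm are $r^0,\dots,r^{k-1}$. By homogeneity, its first $k$ directions span $V_k$. Then (2.1) shows that $x^k=y^k$, with residual $r^k$. □

For CG the $P_m$ are orthogonal projections, and (2.4) restates a relation between the iterates and the best approximations in [Hestenes and Stiefel, 1952, Section 6].

Let $\omega_k(X)$ denote the supremum of $\|\bar x-x^k\|/\|\bar x\|$ over all problems, for the given $G$.

**Corollary 2.5.**

1. Every $G$-system of length $k<\dim X$ satisfies $\omega_k(X)\ge\|I-P_k\|$.
2. Let $\gamma_m\ge1$, and suppose that a complete $G$-system satisfies $\sup_m\|P_m\|/\gamma_m=\infty$. Then for every $\bar x$ in a dense $G_\delta$ subset of $X$, there is a compact admissible $A$ such that
$$\|x^k\|\to\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{\|x^k\|}{\gamma_k}=\infty .$$

Proof:

1. Complete the system. By Baire's theorem, the vectors $\bar x$ outside all hyperplanes $\ker u^j$ form a dense $G_\delta$ set. For each of them, apply part (2) of Proposition 2.4 and let $\pi_k\to\infty$. Then $x^k\to P_k\bar x$.
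2. By the Banach–Steinhaus theorem, $\sup_m\|P_m\bar x\|/\gamma_m=\infty$ on a dense $G_\delta$ set. Intersect it with the set from part (1). For $\bar x$ in the intersection, choose $m_1<m_2<\dots$ with $\|P_{m_i}\bar x\|\ge i\gamma_{m_i}$. Put $\pi_m=\pi_m^*$ for all other indices. Then choose $\pi_{m_i}\ge\pi^*_{m_i}$ successively so large that (2.4) gives
$$\|x^k-P_{m_i}\bar x\|\le1\qquad\text{for } m_i\le k<m_{i+1}.$$
These are finitely many conditions, and they do not involve the weights chosen later. Both claims follow. □

## 3 Divergence Outside Hilbert Spaces

We use the local form of the complemented subspace theorem of Lindenstrauss and Tzafriri [1971]; see also [Albiac and Kalton, 2006, Section 12.4]. It states that a Banach space is isomorphic to a Hilbert space if, for some $\lambda<\infty$, each of its finite dimensional subspaces is the range of a projection of norm at most $\lambda$.

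**Theorem 3.1.** Let $X$ be separable and not isomorphic to a Hilbert space, and let $G$ be a homogeneous preconditioner. For every $\bar x$ in a dense $G_\delta$ subset of $X$, there is a compact admissible $A$ such that the iterates of Algorithm 2.2 for $b=A\bar x$ satisfy $\|x^k\|\to\infty$. In particular, they have no weakly convergent subsequence.

Proof: For a finite dimensional $F\subset X^*$, let $\lambda(F)$ be the infimum of the norms of all projections of $X^*$ onto $F$. Since $X^*$ is not isomorphic to a Hilbert space either, these numbers are unbounded. A hyperplane of a finite dimensional space is the range of a projection of norm at most $2$. Consequently,

$$\lambda(F)\le2^m\lambda(U+F)\qquad\text{if }\dim U=m.$$

We build a $G$-system in stages $i=1,2,\dots$, starting from the empty one and using Lemma 2.3. In stage $i$, first extend the system to a length $m$ with $z_i\in U_m$. Next choose $F$ with $\lambda(F)\ge i\,2^m$, and extend to a length $m'$ with $U_{m'}=U_m+F$. Then

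$$\|P_{m'}\|=\|P_{m'}^*\|\ge\lambda(U_{m'})\ge i .$$

The resulting system is complete and its projections are unbounded. Apply part (2) of Corollary 2.5 with $\gamma_m=1$. □

**Corollary 3.2.** For a separable Banach space $X$, the following are equivalent.

1. $X$ is isomorphic to a Hilbert space.
2. For some homogeneous preconditioner, the iterates converge strongly to $\bar x$ for every problem.
3. For some homogeneous preconditioner, the iterates have a bounded subsequence for every problem.

Proof: Under (1), the inverse Riesz map of an equivalent Hilbert norm gives CG, which converges strongly. (Theorem 5.3 and Remark 5.4 contain a proof.) Clearly (2) implies (3), and (3) implies (1) by Theorem 3.1. □

## 4 Error Growth in $L^p$

In this section $G_k=J^{-1}(r^k)$, and $1<p<\infty$ with $p\ne2$. The conjugate exponent is $p^*$. In $L^p$ we take $J(x)=\operatorname{sgn}(x)|x|^{p-1}$. Up to scaling, a $G$-system is now a sequence of nonzero vectors with $\langle J(v^k),v^j\rangle=0$ for $j<k$.

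For $\theta_1\in(0,1)$ and $\theta_2=1-\theta_1$, put

$$Z=\theta_1^{p-1}+\theta_2^{p-1},\qquad \mu_i=\frac{\theta_i^{p-1}}{Z},\qquad C_p=\max_{\theta_1}\;Z^{1/p}\big(\theta_1^{p^*-1}+\theta_2^{p^*-1}\big)^{1/p^*}. \tag{4.1}$$

On every probability space,

$$\|f-\mathbb Ef\|_p\le C_p\|f\|_p . \tag{4.2}$$

This is due to Franchetti [1990] and Móri [2009]; see [Shargorodsky and Sharia, 2020, (6)–(10)]. The last paper transplants extremal functions for (4.2) to bound $\|I-T\|$ from below for compact $T$. The next lemma iterates a similar step. It uses Lyapunov's theorem that a nonatomic $\mathbb R^N$-valued measure has convex range [Rudin, 1991, Theorem 5.5].

**Lemma 4.1.** Every $G$-system of finite length $m$ in $L^p(0,1)$ has, for each $l\ge0$, an extension of length $m+l$ with $\|I-P_{m+l}\|\ge C_p^l$.

Proof: Let $\theta_1$ be a maximizer in (4.1). Consider $L^p$ over two points with masses $\mu_1,\mu_2$. The functional $f\mapsto\theta_1f_1+\theta_2f_2$ has norm

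$$\Big(\sum_i\theta_i^{p^*}\mu_i^{1-p^*}\Big)^{1/p^*}=C_p .$$

It equals $1$ at $(1,1)$, and its kernel is spanned by $(1/\theta_1,-1/\theta_2)$. The distance from $(1,1)$ to the kernel is therefore $1/C_p$. Hence there is $t\in\mathbb R$ with

$$\mu_1|1-t/\theta_1|^p+\mu_2|1+t/\theta_2|^p=C_p^{-p}. \tag{4.3}$$

Choose $y_0\in N_m\setminus\{0\}$. We construct the extension together with vectors $y_i$ such that

$$y_0\in N_{m+i},\qquad y_i\in y_0+V_{m+i},\qquad\|y_i\|=C_p^{-i}\|y_0\| . \tag{4.4}$$

Assume (4.4) for some $i$, and let $W=V_{m+i}+\mathbb Ry_0$. By Lyapunov's theorem, there is a measurable set $E\subset(0,1)$ with

$$\int_EJ(y_i)\,w=\mu_1\int_0^1J(y_i)\,w\qquad\text{for all } w\in W.$$

Set $v^{m+i}=y_i/\theta_1$ on $E$ and $v^{m+i}=-y_i/\theta_2$ elsewhere. For $w\in W$,

$$\langle J(v^{m+i}),w\rangle=\big(\mu_1\theta_1^{1-p}-\mu_2\theta_2^{1-p}\big)\langle J(y_i),w\rangle=0 .$$

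Thus $v^{m+i}$ extends the system, and $y_0\in N_{m+i+1}$. The choice $w=y_i$ shows that $\int_E|y_i|^p=\mu_1\|y_i\|^p$. By (4.3), the vector $y_{i+1}:=y_i-tv^{m+i}$ has norm $\|y_i\|/C_p$, which completes the induction. Finally, (4.4) gives $(I-P_{m+l})y_l=y_0$. □

**Theorem 4.2.** Let $1<p<\infty$ with $p\ne2$, and consider Algorithm 2.2 with the inverse duality mapping.

1. In every separable space $X=L^p(\mu)$ we have $\omega_k(X)\le C_p^k$. For $L^p(0,1)$ and $\ell^p$, equality holds for all $k$.
2. If $\gamma_k\ge1$ and $\gamma_k=o(C_p^k)$, then there is a single problem in $L^p(0,1)$ with $\|x^k\|\to\infty$ and $\limsup_k\|x^k\|/\gamma_k=\infty$.
3. In dimension $n$ we have $\omega_{n-1}(\ell^p_n)\ge\nu_p^{\,n-1}$, where
$$\nu_p=\max_{0\le\theta\le1}\big(\theta^s+\theta(1-\theta)^{s-1}\big)^{1/s}>1,\qquad s=\min\{p,p^*\}.$$

Proof:

1. Let $\|v\|=1$ and $Qx=x-\langle J(v),x\rangle v$. On the set $\{v\ne0\}$ write $x=fv$. There $Qx=(f-\mathbb Ef)v$, where the expectation refers to the probability measure $|v|^p\,\mathrm d\mu$. Elsewhere $Qx=x$. Hence $\|Q\|\le C_p$ by (4.2). Lemma 2.3 yields $\|I-P_m\|\le C_p^m$, and (2.4) gives the upper bound.

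   Equality in $L^p(0,1)$ follows from Lemma 4.1 with $m=0$ and Corollary 2.5. If we start that construction with $y_0=1$, all functions involved are simple, so their span embeds isometrically into $\ell^p$. Isometries preserve the relation $\langle J(v),w\rangle=0$, since it means that $\|v+tw\|\ge\|v\|$ for all $t$. This gives equality in $\ell^p$.

2. Build a system in stages. In stage $i$, extend it to a length $m$ with $z_i\in U_m$. Then apply Lemma 4.1 with $l$ so large that $C_p^l-1\ge i\gamma_{m+l}$. The resulting system is complete and satisfies $\sup_m\|P_m\|/\gamma_m=\infty$. Apply Corollary 2.5.

3. Let $p<2$, and let $\theta_1\in(0,1)$ be arbitrary. The indicator functions $\chi_j$ of the intervals $I_j=(0,\mu_1^j)$, $0\le j<n$, span an isometric copy of $\ell^p_n$ in $L^p(0,1)$. For $j<n-1$ put
$$v^j=\frac{\chi_{j+1}}{\theta_1}-\frac{\chi_j-\chi_{j+1}}{\theta_2}.$$
The function $J(v^k)$ has integral zero and vanishes outside $I_k$, while $\chi_0,v^0,\dots,v^{k-1}$ are constant on $I_k$. Hence we have a $G$-system with $\chi_0\in N_{n-1}$. From $\chi_{j+1}=\theta_1\chi_j+\theta_1\theta_2v^j$ we infer $(I-P_{n-1})\chi_{n-1}=\theta_1^{n-1}\chi_0$. Therefore
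$$\|I-P_{n-1}\|\ge\big(\theta_1\mu_1^{-1/p}\big)^{n-1}=(\theta_1Z)^{(n-1)/p}.$$
Maximize over $\theta_1$ and apply Corollary 2.5.

   For $p>2$, take this system in $\ell^{p^*}_n$, interchange vectors and functionals, and reverse their order. The result is a $G$-system in $\ell^p_n$ whose last projection is $P_{n-1}^*$, so the same bound holds. Finally, for $\theta=1-\varepsilon$ the bracket defining $\nu_p$ equals $1+\varepsilon^{s-1}+O(\varepsilon)$. Since $s<2$, this shows $\nu_p>1$. □

For $p=10$, an exponent used in the experiments of Herzog and Wollner, both $C_p$ and $\nu_p$ are about $1.55$. By comparison, Euclidean CG amplifies the $\ell^p_n$ error by at most $n^{|1/2-1/p|}$, because it decreases the Euclidean error. Theorem 4.2 concerns the worst case and does not contradict the good performance observed on particular problems.

Isomorphism to a Hilbert space does not suffice for convergence with the given norm. The space in the next result has Banach–Mazur distance at most $2^{|1/2-1/p|}$ from a Hilbert space, which is arbitrarily close to $1$.

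**Proposition 4.3.** For $1<p<\infty$ with $p\ne2$, there is a problem in $X=L^2(0,1;\ell^p_2)$ for which the iterates generated with the inverse duality mapping satisfy $\|x^k\|\to\infty$.

Proof: Here we normalize $J$ by $\|J(x)\|=\|x\|$, so that it acts pointwise through the duality mapping of $\ell^p_2$. For either sign, the vectors

$$a_1=(1,0),\qquad a_2=(0,\pm1),\qquad a_3=-2^{1-2/p}(1,\pm1)$$

satisfy $\sum_hJ(a_h)=0$, while $\sum_ha_h$ is a nonzero multiple of $(1,\pm1)$. Given $y\ne0$, the function $t\mapsto\frac13\sum_h\|y-ta_h\|^2$ therefore has nonzero derivative at $0$ for at least one sign. By compactness of the unit circle, there is $\rho<1$ such that every $y$ admits a sign and a $t$ for which this function is at most $\rho^2\|y\|^2$.

Repeat the proof of Lemma 4.1, starting from a nonzero simple function $y_0\in N_m$. By Lyapunov's theorem, split each level set of $y_i$ into three parts of equal measure, over which each $w\in W$ has equal integrals. Let $v^{m+i}$ take the corresponding values $ta_1,ta_2,ta_3$ on these parts. Then $J(v^{m+i})$ vanishes on $W$, and $y_{i+1}:=y_i-v^{m+i}$ is simple with $\|y_{i+1}\|\le\rho\|y_i\|$. In particular $v^{m+i}\neq0$, since $(I-P_{m+i})y_i=y_0\ne0$. We obtain $\|I-P_{m+l}\|\ge\rho^{-l}$ and conclude as in part (2) of Theorem 4.2, with $\gamma_k=1$. □

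## 5 A Convergent Conjugate Direction Method

Let $X$ now be reflexive; separability is no longer needed. A homogeneous preconditioner sees only the lines spanned by the residuals. It discards information on the position of $\bar x$, including the inequality $\langle r^k,\bar x-x^k\rangle\ge0$. We retain this information in the closed convex set

$$S_k=\{x\in x^k+W_k:\langle r^k,x-x^k\rangle\ge0\},\qquad W_k=\{w\in X:\langle Ad^j,w\rangle=0\text{ for } j<k\}.$$

**Algorithm 5.1** (Centered Conjugate Directions). Start with $x^0=0$ and $r^0=b$. For $k=0,1,\dots$, while $r^k\ne0$:

1. Choose $w^k$ maximizing $\langle r^k,w\rangle$ over the unit ball of $W_k$.
2. Choose an element $c^k$ of minimal norm in $S_k$.
3. Set $h^k:=(c^k-x^k)/\|c^k-x^k\|$, or $h^k:=0$ if $c^k=x^k$.
4. Set $d^k:=w^k+2h^k$.
5. Set $\alpha^k:=\langle r^k,d^k\rangle/\langle Ad^k,d^k\rangle$.
6. Set $x^{k+1}:=x^k+\alpha^kd^k$ and $r^{k+1}:=r^k-\alpha^kAd^k$.

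Both choices are possible by reflexivity. Imposing conjugacy as a constraint, as in step 1, goes back to Zoutendijk [1960]. Projecting the initial point onto sets containing the solution, as in step 2, is the device of Haugazeau [1968]. In our method the projections are not the iterates. They only steer the directions, and we must show that the exact line search cannot overshoot them by much.

Since $d^k\in W_k$, the directions are conjugate, and (2.1) and (2.2) hold. In particular $\bar x-x^k\in W_k$. Put $g_k=\langle r^k,w^k\rangle$, which is the norm of the restriction of $r^k$ to $W_k$. As $\langle r^k,h^k\rangle\ge0$, we have

$$\langle r^k,d^k\rangle\ge g_k\ge\frac{e_k}{\|\bar x-x^k\|}>0,\qquad\|d^k\|\le3 . \tag{5.1}$$

Thus every step is well defined and $\alpha^k>0$.

Let $\eta_k=\|c^k-x^k\|$. We call step $k$ *short* if $2\alpha^k\le\eta_k$, and *long* otherwise. Put $\tau_k=\alpha^k/\eta_k$ for a short step and $\tau_k=1$ for a long step.

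**Lemma 5.2.** As long as $x^{k+1}\ne\bar x$, the following hold.

1. $\bar x\in S_{k+1}\subset S_k$, and $\langle r^k,x-x^{k+1}\rangle\ge0$ for all $x\in S_{k+1}$.
2. If $z\in X$ satisfies $\|c^k-z\|\le\varepsilon$ and $\|c^{k+1}-z\|\le\varepsilon$, then
$$\|x^{k+1}-z\|\le(1-\tau_k)\|x^k-z\|+7\tau_k\varepsilon .$$

Proof:

1. We have $\bar x-x^{k+1}\in W_{k+1}$ and $\langle r^{k+1},\bar x-x^{k+1}\rangle=e_{k+1}\ge0$, so $\bar x\in S_{k+1}$. If $x\in S_{k+1}$, then $Ad^k$ vanishes at $x-x^{k+1}$, and hence
$$\langle r^k,x-x^{k+1}\rangle=\langle r^{k+1},x-x^{k+1}\rangle\ge0 .$$
The vector $x-x^k=(x-x^{k+1})+\alpha^kd^k$ lies in $W_k$, and $r^k$ is nonnegative on both summands. Thus $x\in S_k$.

2. For a short step,
$$x^{k+1}=(1-2\tau_k)x^k+2\tau_kc^k+\tau_k\eta_kw^k .$$
Using $2\tau_k\le1$ and $\eta_k\le\|x^k-z\|+\varepsilon$, we find
$$\|x^{k+1}-z\|\le(1-\tau_k)\|x^k-z\|+3\tau_k\varepsilon .$$
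For a long step, both coefficients in
$$x^{k+1}-c^k=\alpha^kw^k+(2\alpha^k-\eta_k)h^k$$
are positive. Therefore $\|x^{k+1}-c^k\|\le3\alpha^k$ and $\langle r^k,x^{k+1}-c^k\rangle\ge\alpha^kg_k$. By part (1), $c^{k+1}-c^k\in W_k$ and
$$g_k\|c^{k+1}-c^k\|\ge\langle r^k,c^{k+1}-c^k\rangle\ge\langle r^k,x^{k+1}-c^k\rangle\ge\alpha^kg_k .$$
Hence $\alpha^k\le\|c^{k+1}-c^k\|\le2\varepsilon$, and $\|x^{k+1}-z\|\le3\alpha^k+\varepsilon\le7\varepsilon$. □

Recall that a norm has the Kadec–Klee property if $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ imply $y_n\to y$. Locally uniformly convex norms are strictly convex and have this property.

**Theorem 5.3.** Let $X$ be reflexive. For every problem, the iterates of Algorithm 5.1 have the following properties.

1. $\|x^k\|\le7\|\bar x\|$ for all $k$.
2. $\|\bar x-x^k\|_A\le24\,\|A\|^{1/2}\|\bar x\|\,k^{-1/2}$ for $k\ge1$, and $x^k\rightharpoonup\bar x$.
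3. If $\langle Ax,x\rangle\ge\lambda\|x\|^2$ for all $x$ and some $\lambda>0$, then $e_{k+1}\le\big(1-\frac{\lambda}{9\|A\|}\big)e_k$.
4. If the norm is strictly convex and has the Kadec–Klee property, then $x^k\to\bar x$ strongly.

Proof: All claims are trivial once an iterate equals $\bar x$, so we consider only the steps before that.

1. Since $\bar x\in S_k$, we have $\|c^k\|\le\|\bar x\|$. Apply Lemma 5.2 inductively with $z=0$ and $\varepsilon=\|\bar x\|$.

2. By (2.2) and (5.1),
$$e_k-e_{k+1}\ge\frac{e_k^2}{9\|A\|\,\|\bar x-x^k\|^2}. \tag{5.2}$$
With $\|\bar x-x^k\|\le8\|\bar x\|$, this yields $1/e_{k+1}-1/e_k\ge1/(576\|A\|\|\bar x\|^2)$. Summation gives the rate, as in the analysis of greedy algorithms by DeVore and Temlyakov [1996]. The iterates are bounded, and by weak lower semicontinuity of $\|\cdot\|_A$ every weak accumulation point is $\bar x$. Hence $x^k\rightharpoonup\bar x$.

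3. Insert $\|\bar x-x^k\|^2\le e_k/\lambda$ into (5.2).

4. Let $c$ be the unique element of minimal norm in the nonempty closed convex set $S=\bigcap_kS_k$. Then $\|c^k\|\le\|c\|$. Since the $S_k$ decrease, every weak accumulation point of $(c^k)$ lies in $S$, and so it equals $c$. Thus $c^k\rightharpoonup c$ and $\|c^k\|\to\|c\|$, which implies $c^k\to c$.

   Suppose first that $\sum_k\tau_k<\infty$. Then all but finitely many steps are short, and for these
$$\|x^{k+1}-x^k\|\le3\tau_k\eta_k\le24\,\tau_k\|\bar x\| .$$
   Hence $(x^k)$ is a Cauchy sequence.

   Suppose now that $\sum_k\tau_k=\infty$, and let $\varepsilon>0$. For all large $k$, Lemma 5.2 with $z=c$ gives
$$\big(\|x^{k+1}-c\|-7\varepsilon\big)_+\le(1-\tau_k)\big(\|x^k-c\|-7\varepsilon\big)_+ .$$
   It follows that $\limsup_k\|x^k-c\|\le7\varepsilon$, and so $x^k\to c$.

   In both cases the iterates converge strongly. By part (2), their limit is $\bar x$. □

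**Remark 5.4.**

1. In a Hilbert space, Algorithm 5.1 produces the CG iterates. Identify $X^*$ with $X$, and suppose that $V_k$ is the Krylov space $\mathcal K_k=\operatorname{span}\{b,\dots,A^{k-1}b\}$. Both $w^k$ and $c^k$ lie in $\operatorname{span}\{r^k,Ad^0,\dots,Ad^{k-1}\}\subset\mathcal K_{k+1}$, since a component orthogonal to this span would only increase their norms. Hence $d^k\in\mathcal K_{k+1}$ and $V_{k+1}=\mathcal K_{k+1}$.
2. Each step applies $A$ once, and the method stops after at most $n$ steps in dimension $n$. For strictly convex $X$, duality reduces steps 1 and 2 to convex problems in at most $k+1$ variables. Normalize $J$ by $\|J(x)\|=\|x\|$. Then $w^k$ is a positive multiple of $J^{-1}(\hat r)$, where $\hat r$ has minimal norm in $r^k+AV_k$. Similarly, $c^k=J^{-1}(y)$, where $y$ minimizes $\frac12\|y\|^2-\langle y,x^k\rangle$ over $[0,\infty)\,r^k+AV_k$. Theorem 5.3 assumes that these problems are solved exactly.
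3. Part (4) of Theorem 5.3 applies to the usual norms of $\ell^p$, $L^p$ and $W^{m,p}$ for $1<p<\infty$. Moreover, every reflexive space has an equivalent locally uniformly convex norm [Troyanski, 1971]. Thus every reflexive space admits a conjugate direction method that converges strongly for all problems. By Corollary 3.2, a separable space admits one with a homogeneous preconditioner exactly when it is isomorphic to a Hilbert space.

## References

F. Albiac and N. J. Kalton. *Topics in Banach Space Theory*. Springer, New York, 2006.

R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5:173–187, 1996.

C. Franchetti. The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Bollettino della Unione Matematica Italiana B (7)*, 4(4):803–821, 1990.

A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 17(3):465–469, 1996.

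M. Hanke. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman, Harlow, 1995.

Y. Haugazeau. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thèse, Université de Paris, 1968.

F. Heber, F. Schöpfer, and T. Schuster. A CG-type method in Banach spaces with an application to computerized tomography. arXiv:1602.04036, 2016.

R. Herzog and W. Wollner. A conjugate direction method for linear systems in Banach spaces. *Journal of Inverse and Ill-Posed Problems*, 25(5):553–572, 2017. Statements and numbering refer to the preprint of October 13, 2016.

M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49(6):409–436, 1952.

A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 29(4):1267–1280, 2007.

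J. Lindenstrauss and L. Tzafriri. On the complemented subspaces problem. *Israel Journal of Mathematics*, 9:263–269, 1971.

T. F. Móri. Sharp inequalities between centered moments. *Journal of Inequalities in Pure and Applied Mathematics*, 10(4), Article 99, 2009.

W. Rudin. *Functional Analysis*. McGraw-Hill, New York, second edition, 1991.

F. Schöpfer and T. Schuster. Fast regularizing sequential subspace optimization in Banach spaces. *Inverse Problems*, 25(1):015013, 2009.

T. I. Seidman. Nonconvergence results for the application of least-squares estimation to ill-posed problems. *Journal of Optimization Theory and Applications*, 30(4):535–547, 1980.

E. Shargorodsky and T. Sharia. Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces. arXiv:2008.06925, 2020.

S. L. Troyanski. On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. *Studia Mathematica*, 37:173–180, 1971.

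G. Zoutendijk. *Methods of Feasible Directions*. Elsevier, Amsterdam, 1960.
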